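# Dimension-Free Error Bounds for Minimax Risk Classifiers from Sparse Dual Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) can be learned from a very large number of candidate features by constraint generation, which also reports a worst-case error probability. The same samples select the features and produce this value, so existing guarantees for it deteriorate with the number of candidates. We remove this dependence. Suppose that the algorithm, run on $n$ i.i.d. samples, passes its optimality test with a dual solution that has $k$ nonzero entries. For a basic solution, $k$ is at most the size of the final working set plus one. The error then exceeds the reported value by at most an L1 term of the same form as the penalty, plus $\sqrt{k/n}$ times logarithmic factors that do not involve the features.

For the linear program over a finite instance set, with a fixed upper bound on the confidence vector, the bound is explicit and both terms are optimal. For the linear program over the training instances, with one-hot label encodings, it holds with constants proportional to the number of classes. This second result needs no assumption on the instance space or on the moments or complexity of the features. The bounds are informative only when $k$ is small relative to $n$.

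## 1 Introduction

Constraint generation makes it possible to solve L1-regularized linear programs (LPs) with many more features than samples [Dedieu et al., 2022]. It solves the LP on a small working set of features and then searches all candidates for a violated dual constraint. Bondugula et al. [2023, 2025] developed this approach for minimax risk classifiers (MRCs). They also proposed using the optimal value, a worst-case error probability, to assess the classifier without cross-validation.

This assessment is exposed to selection bias, because the search favors features whose sample averages are extreme. The bound in Theorem 2 of Bondugula et al. [2023] depends on the unknown estimation errors of the selected features. For $m$ bounded features, controlling all these errors gives a term of order $\|\boldsymbol\mu\|_1\sqrt{\log(m)/n}$, where $\boldsymbol\mu$ is the coefficient vector [Mazuelas et al., 2023]. A union bound over subsets of $k$ features gives instead a term of order $\sqrt{k\log(em/k)/n}$. Both terms grow without limit as candidates are added.

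Several methods avoid counting the candidates in other settings. The number of selected variables estimates the degrees of freedom of the Lasso under a fixed design and Gaussian noise [Zou et al., 2007]. Empirical Rademacher complexities adapt to the features, but they require further optimization with random signs [Bartlett and Mendelson, 2002]. The closest results are sample compression [Littlestone and Warmuth, 1986] and scenario bounds based on support constraints [Campi and Garatti, 2018, 2023]. They apply when a few samples determine the solution. For MRCs every sample enters the objective, and the active constraints need not even identify the selected features. Section 4 gives an example in which the dual solution is the same for all training sets while the classifier memorizes the training set.

In this paper, we show that a sparse dual solution nevertheless controls the error of an MRC. The contributions are the following.

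- For the LP over a finite instance set, we bound the error by the reported value, plus the L1 penalty evaluated at a fixed upper bound on the confidence vector and tolerance, plus a term that depends only on $k$, $n$, the confidence level, and the number of LP rows (Theorem 1).
- We prove that approximating the sample mean of the features by a linear combination of $k$ samples implies uniform convergence for clipped linear scores (Theorem 2). This gives an error bound for the LP over the training instances with one-hot label encodings. Apart from an L1 term, the excess vanishes whenever $k/n\to0$ and the number of classes is fixed.
- We show that the coefficient of the L1 term in Theorem 1 is optimal, and that the remaining term is optimal up to a constant. We also show that sparsity of $\boldsymbol\mu$ alone is not enough, and that the analogous statement for the Lasso is false.

**Notations:** Bold letters denote vectors and matrices, $\mathbf v_I$ is the subvector indexed by $I$, and $\mathbf e_j$ is a standard basis vector. The operations $|\mathbf v|$, $(\mathbf v)_+$, and $\preceq$ act component-wise. Logarithms are natural, and $\mathrm{kl}(a,b)$ is the relative entropy between Bernoulli distributions with means $a$ and $b$. The letter $C$ denotes absolute constants that may change between occurrences. The vector $\boldsymbol\sigma$ has independent uniform signs unless stated otherwise, and $W(T)=\mathbb E\sup_{\mathbf t\in T}\boldsymbol\sigma^{\mathsf T}\mathbf t$.

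## 2 Preliminaries

This section fixes the setting and recalls the LP solved by MRC methods.

### 2.1 Problem formulation

The training samples $(x_1,y_1),\ldots,(x_n,y_n)$ are drawn independently from a distribution $\mathrm p^*$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. A rule $\mathrm h$ assigns label $y$ to instance $x$ with probability $\mathrm h(y|x)$. Its error probability is $\mathcal R(\mathrm h)=\mathbb E_{\mathrm p^*}\{1-\mathrm h(y|x)\}$.

A feature mapping $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ is fixed before the samples are drawn, and $\boldsymbol\tau=\frac1n\sum_{i=1}^n\Phi(x_i,y_i)$. We call the mapping *one-hot* if $\Phi(x,y)=\mathbf e_y\otimes\Psi(x)$ for a measurable map $\Psi:\mathcal X\to\mathbb R^d$. In that case $\boldsymbol\mu_y\in\mathbb R^d$ denotes the block of $\boldsymbol\mu\in\mathbb R^m$ for label $y$.

### 2.2 Minimax risk classifiers

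Let $\mathcal X_0\subseteq\mathcal X$ be finite. The LP has one row for each pair $(x,\mathcal C)$ with $x\in\mathcal X_0$ and $\emptyset\ne\mathcal C\subseteq\mathcal Y$. We denote the set of rows by $\mathcal S$, and for the row $i=(x,\mathcal C)$ we set

$$\mathbf g_i=\frac1{|\mathcal C|}\sum_{y\in\mathcal C}\Phi(x,y),\qquad b_i=\frac1{|\mathcal C|}-1 .$$

Let $\mathbf F$ be the matrix with rows $\mathbf g_i^{\mathsf T}$, and let $\varphi(\boldsymbol\mu)=\max_{i\in\mathcal S}(\mathbf g_i^{\mathsf T}\boldsymbol\mu-b_i)-1$. For a confidence vector $\boldsymbol\lambda\succeq\mathbf 0$, the learning problem and its dual are [Bondugula et al., 2023, Theorem 1]

$$\mathrm R^*=\min_{\boldsymbol\mu}\ 1-\boldsymbol\tau^{\mathsf T}\boldsymbol\mu+\varphi(\boldsymbol\mu)+\boldsymbol\lambda^{\mathsf T}|\boldsymbol\mu|,\tag{1}$$

$$\mathrm R^*=\max\{-\mathbf b^{\mathsf T}\boldsymbol\alpha:\ |\mathbf F^{\mathsf T}\boldsymbol\alpha-\boldsymbol\tau|\preceq\boldsymbol\lambda,\ \mathbf 1^{\mathsf T}\boldsymbol\alpha=1,\ \boldsymbol\alpha\succeq\mathbf 0\}.\tag{2}$$

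The usual choice is $\boldsymbol\lambda=\mathbf s/\sqrt n$, where $\mathbf s$ contains the sample standard deviations of the features.

Any vector $\boldsymbol\mu$ defines the rule

$$\mathrm h_{\boldsymbol\mu}(y|x)=\frac{(\Phi(x,y)^{\mathsf T}\boldsymbol\mu-\varphi(\boldsymbol\mu))_+}{d_x},\qquad d_x=\sum_{y'\in\mathcal Y}(\Phi(x,y')^{\mathsf T}\boldsymbol\mu-\varphi(\boldsymbol\mu))_+,$$

which is taken to be uniform if $d_x=0$. Considering the row whose set $\mathcal C$ consists of the labels with positive terms in $d_x$ shows that

$$d_x\le1\quad\text{for all }x\in\mathcal X_0.\tag{3}$$

We treat both standard choices of $\mathcal X_0$. The formulation in Bondugula et al. [2023] takes $\mathcal X_0=\mathcal X$. For large instance spaces, $\mathcal X_0$ is the set of training instances [Mazuelas et al., 2023, Section 5.1].

## 3 Error bounds from sparse dual solutions

This section describes what constraint generation verifies when it stops, and turns that information into error bounds for the two choices of $\mathcal X_0$.

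### 3.1 Certificates produced by constraint generation

A pair $(\boldsymbol\mu,\boldsymbol\alpha)$ is a *certificate of size $k$ and radius $\bar{\boldsymbol\lambda}$* if $\boldsymbol\alpha$ is a probability vector on $\mathcal S$ with $k$ nonzero entries, and

$$|\mathbf F^{\mathsf T}\boldsymbol\alpha-\boldsymbol\tau|\preceq\bar{\boldsymbol\lambda},\tag{4}$$

$$\mathbf g_i^{\mathsf T}\boldsymbol\mu-b_i=1+\varphi(\boldsymbol\mu)\quad\text{whenever }\alpha_i>0.\tag{5}$$

Its *value* is $\widehat{\mathrm R}=-\mathbf b^{\mathsf T}\boldsymbol\alpha$.

Each iteration of constraint generation solves (1) and (2) restricted to a working set $\mathcal J$ of features. The solutions satisfy (5) by complementary slackness, and the reported worst-case error probability is $\widehat{\mathrm R}$. The optimality test is passed when no dual constraint is violated by more than a tolerance $\epsilon\ge0$. At that point, the solutions form a certificate for every radius $\bar{\boldsymbol\lambda}\succeq\boldsymbol\lambda+\epsilon\mathbf 1$.

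The restricted dual has $|\mathcal J|$ range constraints and one equality. Hence $k\le|\mathcal J|+1$ if the solver returns a basic solution, as the simplex method does.

### 3.2 Bound for the LP over all instances

The first theorem bounds the error in terms of the rows used by the certificate.

**Theorem 1.** *Let $\mathcal X_0=\mathcal X$ be finite, let $\Phi$ be any feature mapping, and fix $\bar{\boldsymbol\lambda}\succeq\mathbf 0$ and $\delta\in(0,1)$ before sampling. Define*

$$K_k=\log\binom{|\mathcal S|}{k}+\log\frac{k(k+1)}\delta .$$

*With probability at least $1-\delta$, the following holds for every $k$ and every certificate $(\boldsymbol\mu,\boldsymbol\alpha)$ of size $k$ and radius $\bar{\boldsymbol\lambda}$. With $U=\widehat{\mathrm R}+\bar{\boldsymbol\lambda}^{\mathsf T}|\boldsymbol\mu|$, either $\mathcal R(\mathrm h_{\boldsymbol\mu})\le U$ or*

$$\mathrm{kl}\big(U,\mathcal R(\mathrm h_{\boldsymbol\mu})\big)\le K_k/n.\tag{6}$$

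*In particular,*

$$\mathcal R(\mathrm h_{\boldsymbol\mu})\le\widehat{\mathrm R}+\bar{\boldsymbol\lambda}^{\mathsf T}|\boldsymbol\mu|+\sqrt{K_k/(2n)}.\tag{7}$$

*Proof.* For a nonempty set of rows $A$, let $V_A$ be the minimum of $-\mathbf b^{\mathsf T}\boldsymbol\alpha$ over the probability vectors supported in $A$ that satisfy (4). Set $V_A=\infty$ if there are none. This is a random variable through $\boldsymbol\tau$. Let $\pi_A(v)=\mathbb P\{V_A\le v\}$.

As for any random variable, $\mathbb P\{\pi_A(V_A)\le\eta\}\le\eta$ for all $\eta\ge0$. Since $\sum_k\binom{|\mathcal S|}ke^{-K_k}\le\delta$, with probability at least $1-\delta$ we have

$$\pi_A(V_A)>e^{-K_{|A|}}\quad\text{for every }A.$$

Fix a training set in this event and a certificate with support $A$, where $|A|=k$. Then $V_A\le\widehat{\mathrm R}$, so $\pi_A(\widehat{\mathrm R})>e^{-K_k}$.

Draw a new sample $(x'_l,y'_l)_{l\le n}$ with mean vector $\boldsymbol\tau'$. With probability greater than $e^{-K_k}$, there is a probability vector $\boldsymbol\alpha'$ supported in $A$ such that

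$$|\mathbf F^{\mathsf T}\boldsymbol\alpha'-\boldsymbol\tau'|\preceq\bar{\boldsymbol\lambda},\qquad-\mathbf b^{\mathsf T}\boldsymbol\alpha'\le\widehat{\mathrm R}.$$

By (3), $\mathrm h_{\boldsymbol\mu}(y|x)\ge\Phi(x,y)^{\mathsf T}\boldsymbol\mu-\varphi(\boldsymbol\mu)$ for all $x$ and $y$. Whenever $\boldsymbol\alpha'$ exists, we therefore have

$$\begin{aligned}\frac1n\sum_{l=1}^n\big(1-\mathrm h_{\boldsymbol\mu}(y'_l|x'_l)\big)&\le1+\varphi(\boldsymbol\mu)-\boldsymbol\tau'^{\mathsf T}\boldsymbol\mu\\&\le1+\varphi(\boldsymbol\mu)-\boldsymbol\alpha'^{\mathsf T}\mathbf F\boldsymbol\mu+\bar{\boldsymbol\lambda}^{\mathsf T}|\boldsymbol\mu|\\&=-\mathbf b^{\mathsf T}\boldsymbol\alpha'+\bar{\boldsymbol\lambda}^{\mathsf T}|\boldsymbol\mu|\ \le\ U.\end{aligned}$$

The equality holds because every row in $A$ satisfies (5).

The left side is an average of independent variables in $[0,1]$ with mean $\mathcal R(\mathrm h_{\boldsymbol\mu})$. If this mean exceeds $U$, the average is at most $U$ with probability at most $\exp\{-n\,\mathrm{kl}(U,\mathcal R(\mathrm h_{\boldsymbol\mu}))\}$ [Hoeffding, 1963]. Comparing the two probabilities gives (6), and Pinsker's inequality gives (7). ∎

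For a fixed $\boldsymbol\lambda$ and $\epsilon=0$, Theorem 1 says that the search over features is paid for by counting the L1 penalty a second time. The theorem also covers $\boldsymbol\lambda=\mathbf s/\sqrt n$, with variances normalized by $n$, by taking

$$\bar\lambda_j=\frac{\max\Phi_j-\min\Phi_j}{2\sqrt n}+\epsilon .$$

Only the components of $\bar{\boldsymbol\lambda}$ for the selected features enter the bound. As an illustration, take two classes, $|\mathcal X|=2000$, $n=1000$, $k=10$, $U=0.1$, and $\delta=0.05$. Then (6) gives $\mathcal R(\mathrm h_{\boldsymbol\mu})\le0.26$ for any value of $m$.

### 3.3 Rademacher averages of clipped scores

If $\mathcal X_0$ contains only the training instances, inequality (3) can fail on new instances. The scores may then be arbitrarily large in both directions, and their mean no longer controls the error. This subsection provides the estimate that replaces (3). We use the following published results.

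- **Convex concentration** [Talagrand, 1995]. If $f$ is convex and $v$-Lipschitz in the Euclidean norm, then $\mathbb P\{f(\boldsymbol\sigma)\le a\}\,\mathbb P\{f(\boldsymbol\sigma)\ge a+u\}\le e^{-u^2/(16v^2)}$ for all $a$ and all $u\ge0$.
- **Bounded differences** [McDiarmid, 1989]. If $T\subseteq[0,1]^N$, then $\sup_{\mathbf t\in T}\boldsymbol\sigma^{\mathsf T}\mathbf t-W(T)$ is sub-Gaussian with variance proxy $N$.
- **Contraction** [Ledoux and Talagrand, 1991]. Applying a 1-Lipschitz function to each coordinate of a bounded set does not increase $W$.
- **Minoration** [Talagrand, 2014, Chapter 5]. If $M$ vectors have entries bounded in absolute value by $b$ and pairwise Euclidean distances at least $a$, then their set has $W\ge c\min\{a\sqrt{\log M},a^2/b\}$ for an absolute constant $c>0$.
- **Yao–Yao partition** [Yao and Yao, 1985; Lehec, 2009]. For a probability distribution with a density on $\mathbb R^q$, there are a point and $2^q$ regions, each of probability $2^{-q}$, such that every closed halfspace containing the point contains one of the regions.

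Throughout this subsection, $1\le K\le N$, $q\le K$, and $r\ge0$. The set $\mathcal T\subseteq\mathbb R^N\times\mathbb R^q$ is nonempty, convex, and symmetric about the origin. It may be unbounded, and $T$ denotes its projection on $\mathbb R^N$. We assume that there are a set $\Sigma\subseteq\{-1,1\}^N$ of probability at least $e^{-K}$ and vectors $\boldsymbol\beta(\boldsymbol\sigma)\in\mathbb R^q$ such that

$$|\boldsymbol\sigma^{\mathsf T}\mathbf t-\boldsymbol\beta(\boldsymbol\sigma)^{\mathsf T}\mathbf a|\le r\quad\text{for all }\boldsymbol\sigma\in\Sigma\text{ and }(\mathbf t,\mathbf a)\in\mathcal T.\tag{8}$$

The first lemma shows that (8) controls every bounded part of every coordinate projection of $T$.

**Lemma 1.** *There is an absolute constant $C_1$ such that, for all $I\subseteq\{1,\ldots,N\}$ and $v>0$,*

$$W(\{\mathbf t_I:\mathbf t\in T,\ \|\mathbf t_I\|_2\le v\})\le r+C_1v\sqrt K.$$

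*Proof.* By averaging, we can fix the signs outside $I$ so that the set $\Sigma'$ of their completions in $\Sigma$ has probability at least $e^{-K}$ in $\{-1,1\}^I$. Append the coordinate $\sum_{i\notin I}\sigma_it_i$ to $\mathbf a$, and the coordinate $-1$ to $\boldsymbol\beta$. Then (8) becomes

$$|\boldsymbol\sigma_I^{\mathsf T}\mathbf t_I-\boldsymbol\beta(\boldsymbol\sigma_I)^{\mathsf T}\mathbf a|\le r\quad\text{for }\boldsymbol\sigma_I\in\Sigma',$$

now with $\mathbf a\in\mathbb R^{q+1}$. There are finitely many sign vectors, so it suffices to consider a finite symmetric set $\mathcal T'$ of pairs $(\mathbf t,\mathbf a)$ with $\|\mathbf t_I\|_2\le v$.

Choose a ball $B$ centered at zero so small that $|\boldsymbol\zeta^{\mathsf T}\mathbf a|\le v$ for all $\boldsymbol\zeta\in B$ and all pairs in $\mathcal T'$. Apply the Yao–Yao partition to the distribution of $\boldsymbol\beta(\boldsymbol\sigma_I)+\boldsymbol\zeta$, where $\boldsymbol\sigma_I$ and $\boldsymbol\zeta$ are independent and uniform on $\Sigma'$ and $B$. Let $\boldsymbol\beta^*$ be the resulting point and $Q_1,\ldots,Q_{2^{q+1}}$ the regions.

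Assign each pair in $\mathcal T'$ to an index $j$ such that $\boldsymbol\beta^{\mathsf T}\mathbf a\le\boldsymbol\beta^{*\mathsf T}\mathbf a$ for all $\boldsymbol\beta\in Q_j$. For each index that is used, let $f_j(\boldsymbol\sigma_I)$ be the maximum of $\boldsymbol\sigma_I^{\mathsf T}\mathbf t_I-\boldsymbol\beta^{*\mathsf T}\mathbf a$ over the pairs assigned to it. This function is convex and $v$-Lipschitz.

If $\boldsymbol\sigma_I\in\Sigma'$ and $\boldsymbol\beta(\boldsymbol\sigma_I)+B$ meets $Q_j$, then $f_j(\boldsymbol\sigma_I)\le r+v$. For uniform signs, this event has probability at least $e^{-K}2^{-(q+1)}$. Convex concentration and a union bound show that $f=\max_jf_j$ satisfies

$$\mathbb P\{f\ge r+v+u\}\le e^K4^{q+1}e^{-u^2/(16v^2)}.$$

Integrating and using $q\le K$ gives $\mathbb Ef\le r+C_1v\sqrt K$. Finally, the symmetry of $\mathcal T'$ implies $f(\boldsymbol\sigma_I)+f(-\boldsymbol\sigma_I)\ge2\max_{\mathcal T'}\boldsymbol\sigma_I^{\mathsf T}\mathbf t_I$. Taking expectations proves the lemma. ∎

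The next lemma removes the restriction on the norm once the coordinates are clipped.

**Lemma 2.** *Let each $\psi_i:\mathbb R\to[0,1]$ be 1-Lipschitz, constant on $(-\infty,0]$, and constant on $[1,\infty)$. Then*

$$\mathbb E\sup_{\mathbf t\in T}\sum_{i=1}^N\sigma_i\psi_i(t_i)\le Cr+C\sqrt{KN}\,\log\frac{eN}K.$$

*Proof.* Since $K\le\sqrt{KN}$, we may increase $r$ so that $r\ge K$. Put $\Gamma=r/K\ge1$ and $\Lambda=\log(eN/K)$. We split $T$ into at most $e^{CK\Lambda^2}$ cells on which the expected supremum is at most $Cr$.

*Step 1: locating the large coordinates.* Associate with each $\mathbf t\in T$ a partial sign pattern. Its $i$th entry is $+1$ if $t_i\ge4\Gamma$, is $-1$ if $t_i\le2\Gamma$, and is undefined otherwise. A family of patterns *shatters* $I$ if it realizes every sign vector on $I$.

Suppose the patterns of $T$ shatter a nonempty set $I$. Take half the difference of two vectors that realize opposite signs on $I$. This gives, for every $\boldsymbol\sigma_I$, a vector $\mathbf t\in T$ with $\sigma_it_i\ge\Gamma$ on $I$. The convex hull of the projections of these vectors has support function at least $\Gamma\|\cdot\|_1$, so it contains $[-\Gamma,\Gamma]^I$. Lemma 1 with $v=\Gamma\sqrt{|I|}$ then gives

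$$\Gamma|I|\le\Gamma K+C_1\Gamma\sqrt{|I|K}.$$

Thus $|I|\le CK$, and at most $e^{CK\Lambda}$ sets are shattered.

We now complete the patterns using the halving argument of Alon et al. [2021]. For a family $H$, let $s(H)$ be the number of sets it shatters, including the empty set if $H\neq\emptyset$. Let $H_{i,+}$ and $H_{i,-}$ be the subfamilies with $i$th entry $+1$ and $-1$. Neither subfamily shatters a set containing $i$. If both shatter $I$, then $H$ also shatters $I\cup\{i\}$. Hence

$$s(H)\ge s(H_{i,+})+s(H_{i,-}).$$

To complete a pattern, start with the family of all patterns of $T$ and scan $i=1,\ldots,N$. At each position, output the sign whose subfamily has the larger value of $s$, breaking ties toward $+1$. The only exception is when the pattern has the opposite sign there. In that case, output the sign of the pattern, record $i$, and pass to the corresponding subfamily.

Each record at least halves $s$, and the current family always contains the pattern. There are therefore at most $CK\Lambda$ records. The recorded positions determine the output, so there are at most $e^{CK\Lambda^2}$ outputs.

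Group the vectors $\mathbf t\in T$ according to the completed patterns of both $\mathbf t$ and $-\mathbf t$. In a given group, let $I$ be the set of positions where both outputs are $-1$. Then $|t_i|<4\Gamma$ on $I$. At each position outside $I$, either all vectors in the group have $t_i>2\Gamma$ or all have $t_i<-2\Gamma$. Thus $\psi_i(t_i)$ is constant on the group for $i\notin I$.

*Step 2: reducing the diameter.* Within a group, use the distance $\|\mathbf t_I-\mathbf t'_I\|_2$. Let $G$ be a subset of the group with diameter at most $v$, where $v\ge\Gamma\sqrt K$, and let $G_I$ be its projection on $I$. For $\mathbf t^0\in G$, we have $(G-\mathbf t^0)/2\subseteq T$. Since $W$ is invariant under translations, Lemma 1 gives

$$W(G_I)\le2r+C_1v\sqrt K\le(2+C_1)v\sqrt K.\tag{9}$$

Take a maximal subset of $G$ with pairwise distances at least $v/4$, and let $M$ be its size. After subtracting $\mathbf t^0$, its entries on $I$ are bounded by $8\Gamma$. Minoration and (9) imply

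$$c\min\Big\{\frac v4\sqrt{\log M},\ \frac{v^2}{128\Gamma}\Big\}\le(2+C_1)v\sqrt K.$$

Let $v_0=C_2\Gamma\sqrt K$, where $C_2\ge1$ satisfies $cC_2>128(2+C_1)$. If $v\ge v_0$, the second entry of the minimum cannot satisfy this inequality, so $\log M\le CK$. By maximality, $G$ then splits into at most $e^{CK}$ subsets of diameter at most $v/2$.

Each group has diameter at most $8\Gamma\sqrt N$. After at most $C\Lambda$ rounds of splitting, every cell has diameter at most $v_0$. The total number of cells is at most $e^{CK\Lambda^2}$.

*Step 3: combining the cells.* On one cell, the coordinates outside $I$ contribute zero to the expected supremum. Contraction and (9) bound the rest by $(2+C_1)v_0\sqrt K=Cr$. By bounded differences, maximizing over the cells adds at most $\sqrt{2N\cdot CK\Lambda^2}$. ∎

The passage from an event of small probability to a covering estimate is analogous to the relation between small-ball probabilities and metric entropy for Gaussian measures [Kuelbs and Li, 1993]. The Yao–Yao partition and Step 1 make the estimate independent of the magnitudes of $\mathbf t$, $\mathbf a$, and $\boldsymbol\beta$.

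### 3.4 Bound for the LP over the training instances

Let $\Phi$ be one-hot, and let $\mathcal X_0$ be the set of training instances. For $1\le k\le n$, define

$$\rho_k=\min_{A\subseteq\{1,\ldots,n\},\,|A|=k}\ \min_{\boldsymbol\gamma\in\mathbb R^A}\Big\|\frac1n\sum_{i=1}^n\Psi(x_i)-\sum_{i\in A}\gamma_i\Psi(x_i)\Big\|_\infty.$$

A certificate gives an upper bound on this quantity. Summing the label blocks maps $\boldsymbol\tau$ to $\frac1n\sum_i\Psi(x_i)$, and maps the vector $\mathbf g_i$ of row $(x,\mathcal C)$ to $\Psi(x)$. Hence every $\boldsymbol\alpha$ with at most $k$ nonzero entries satisfies

$$\rho_k\le|\mathcal Y|\,\|\mathbf F^{\mathsf T}\boldsymbol\alpha-\boldsymbol\tau\|_\infty.\tag{10}$$

Let $\psi(t)=\min\{1,(t)_+\}$. For $\boldsymbol\mu\in\mathbb R^m$ and an offset $\nu\in\mathbb R$, define the clipped scores $u_y(x)=\psi(\Psi(x)^{\mathsf T}\boldsymbol\mu_y-\nu)$ and the loss

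$$L_{\boldsymbol\mu,\nu}(x,y)=\min\Big\{1,\ \max\Big\{1-u_y(x),\ \sum_{y'\ne y}u_{y'}(x)\Big\}\Big\}.$$

The following theorem shows that $\rho_k$ controls all these losses at once.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal X$, $\mathrm p^*$, and the one-hot mapping $\Phi$ be arbitrary, let $\mathcal X_0$ be the set of training instances, and let $\delta\in(0,1)$. Define*

$$\kappa_k=\min\Big\{1,\frac{k\log(en/k)+\log(1/\delta)}n\Big\},\qquad\Delta_k=\sqrt{\kappa_k}\,\log\frac e{\kappa_k}.$$

*With probability at least $1-\delta$, simultaneously for all $1\le k\le n$, $\boldsymbol\mu$, and $\nu$,*

$$\mathbb E_{\mathrm p^*}L_{\boldsymbol\mu,\nu}\le\frac1n\sum_{i=1}^nL_{\boldsymbol\mu,\nu}(x_i,y_i)+C_0\rho_k\|\boldsymbol\mu\|_1+C_0|\mathcal Y|\Delta_k,\tag{11}$$

*and consequently*

$$\mathcal R(\mathrm h_{\boldsymbol\mu})\le1-\boldsymbol\tau^{\mathsf T}\boldsymbol\mu+\varphi(\boldsymbol\mu)+C_0\rho_k\|\boldsymbol\mu\|_1+C_0|\mathcal Y|\Delta_k.\tag{12}$$

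*Proof.* We first deduce (12) from (11), taking $\nu=\varphi(\boldsymbol\mu)$. We claim that $1-\mathrm h_{\boldsymbol\mu}(y|x)\le L_{\boldsymbol\mu,\nu}(x,y)$ for all $x$ and $y$.

This is clear if the loss equals one. Otherwise, $u_y(x)>0$ and $z=\sum_{y'\ne y}u_{y'}(x)<1$. No score for $y'\ne y$ is then clipped from above, so

$$\mathrm h_{\boldsymbol\mu}(y|x)\ge\frac{u_y(x)}{u_y(x)+z}.$$

This ratio is at least $u_y(x)$ if its denominator is at most one, and at least $1-z$ otherwise. The claim follows. On the training samples, (3) gives

$$L_{\boldsymbol\mu,\nu}(x_i,y_i)=1-u_{y_i}(x_i)\le1-\Phi(x_i,y_i)^{\mathsf T}\boldsymbol\mu+\varphi(\boldsymbol\mu).$$

Thus (11) implies (12).

To prove (11), we may restrict attention to sizes with $\kappa_k\le1/3$, since the inequality is trivial for the others when $C_0\ge2$. By continuity, rational $\boldsymbol\mu$ and $\nu$ suffice, so the events below are measurable.

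*Step 1: symmetrization.* Draw a second sample of size $n$. For a fixed loss with values in $[0,1]$, Chebyshev's inequality shows that its average on this sample is at least its expectation minus $1/\sqrt n$ with probability at least $3/4$. Also, $\Delta_k\ge1/\sqrt n$. It therefore suffices to show that, except with probability $3\delta/4$, the second average exceeds the training average by at most

$$C\rho_k\|\boldsymbol\mu\|_1+C|\mathcal Y|\Delta_k\tag{13}$$

for all $k$, $\boldsymbol\mu$, and $\nu$.

Put $N=2n$. Generate the two samples by drawing $N$ pairs $(x_i,y_i)$ and an independent uniform vector $\boldsymbol\sigma$ with $n$ entries of each sign. The positive entries mark the training set. Condition on the $N$ pairs. The difference between the two averages is then $-\frac1n\sum_{i=1}^N\sigma_iL_{\boldsymbol\mu,\nu}(x_i,y_i)$.

Independent uniform signs are balanced with probability at least $1/(N+1)$. We may thus use independent signs and multiply the failure probability by $N+1$. Fix $k$ and set

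$$\omega=\log\frac{3n(N+1)}\delta,\qquad K=k\log\frac{eN}k+\omega.$$

Since $k\log(en/k)\ge\log(en)$, we have $n\kappa_k\le K\le5n\kappa_k\le N$. We also have $K\ge k+2$ and $K\ge\omega\ge\log N$.

*Step 2: replacing $\rho_k$ by a quantile.* For a set $A\subseteq\{1,\ldots,N\}$ of size $k$, let $\rho_A(\boldsymbol\sigma)$ be the distance, in the maximum norm, from $\frac1N\sum_{i=1}^N(1+\sigma_i)\Psi(x_i)$ to the span of $\{\Psi(x_i):i\in A\}$. Let $\rho^*$ be the smallest number such that

$$\mathbb P\{\rho_A(\boldsymbol\sigma)\le\rho^*\}\ge e^{-K}$$

for some $A$. This minimum exists because there are finitely many sets and sign vectors.

Every $A$ satisfies $\mathbb P\{\rho_A(\boldsymbol\sigma)<\rho^*\}<e^{-K}$. Except with probability $\binom Nke^{-K}\le e^{-\omega}$, we therefore have $\rho_A(\boldsymbol\sigma)\ge\rho^*$ for every $A$. For a balanced $\boldsymbol\sigma$, this implies

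$$\rho_k\ge\rho^*.\tag{14}$$

*Step 3: verifying (8).* Choose a set $A$ that attains the definition of $\rho^*$, and let $\Sigma=\{\boldsymbol\sigma:\rho_A(\boldsymbol\sigma)\le\rho^*\}$. Both depend only on the $N$ pairs. For each $\boldsymbol\sigma\in\Sigma$ there is $\boldsymbol\gamma(\boldsymbol\sigma)\in\mathbb R^A$ such that

$$\Big\|\sum_{i=1}^N(1+\sigma_i)\Psi(x_i)-\sum_{i\in A}\gamma_i(\boldsymbol\sigma)\Psi(x_i)\Big\|_\infty\le N\rho^*.\tag{15}$$

Given $r>0$, let $\mathcal T$ consist of the pairs

$$\mathbf t=\big(\Psi(x_i)^{\mathsf T}\mathbf w-\nu\big)_{i\le N},\qquad\mathbf a=\Big(\big(\Psi(x_i)^{\mathsf T}\mathbf w\big)_{i\in A},\ \sum_{i=1}^N\Psi(x_i)^{\mathsf T}\mathbf w,\ \nu\Big),$$

where $N\rho^*\|\mathbf w\|_1\le r$ and $\nu\in\mathbb R$. This set is convex and symmetric. Take $\boldsymbol\beta(\boldsymbol\sigma)=(\boldsymbol\gamma(\boldsymbol\sigma),-1,-\sum_i\sigma_i)$. Then $\boldsymbol\sigma^{\mathsf T}\mathbf t-\boldsymbol\beta(\boldsymbol\sigma)^{\mathsf T}\mathbf a$ is the inner product of $\mathbf w$ with the vector in (15). Hence (8) holds with $q=k+2$.

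*Step 4: bounding the losses.* Fix integers $r_y\in\{1,\ldots,N\}$ for $y\in\mathcal Y$. Consider the loss vectors $(L_{\boldsymbol\mu,\nu}(x_i,y_i))_{i\le N}$ for which $N\rho^*\|\boldsymbol\mu_y\|_1\le r_y$ for every $y$.

By contraction, the minimum with one does not increase $W$. Contraction and the identity $2\max\{a,b\}=a+b+|a-b|$ show that the value of $W$ for a coordinate-wise maximum is at most the sum of its values for the two arguments. Here the arguments are

$$1-\sum_y\mathbb 1\{y_i=y\}u_y(x_i)\qquad\text{and}\qquad\sum_y\mathbb 1\{y_i\ne y\}u_y(x_i).$$

Lemma 2 applies to each summand, with every $\psi_i$ equal to $\psi$ or to zero. The set of loss vectors thus has

$$W\le C\sum_yr_y+C|\mathcal Y|\sqrt{KN}\log(eN/K).$$

Apply bounded differences and a union bound over the $N^{|\mathcal Y|}$ choices of $(r_y)$. Except with probability $e^{-\omega}$, every corresponding supremum for the signs $-\boldsymbol\sigma$ exceeds its mean by at most

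$$\sqrt{2N(\omega+|\mathcal Y|\log N)}\le2|\mathcal Y|\sqrt{KN}.$$

For a given $\boldsymbol\mu$, choose $r_y=\max\{1,\lceil N\rho^*\|\boldsymbol\mu_y\|_1\rceil\}$. We obtain

$$-\sum_{i=1}^N\sigma_iL_{\boldsymbol\mu,\nu}(x_i,y_i)\le CN\rho^*\|\boldsymbol\mu\|_1+C|\mathcal Y|\sqrt{KN}\log(eN/K).\tag{16}$$

If some $r_y$ exceeds $N$, then (16) holds trivially, because its left side is at most $N$.

Dividing (16) by $n$, and using (14) and $n\kappa_k\le K\le5n\kappa_k$, gives the bound (13). Summed over $k$, the failure probability for balanced signs is at most $2n(N+1)e^{-\omega}=2\delta/3\le3\delta/4$. ∎

The reported value of each iterate of constraint generation equals the objective in (1) at that iterate. Combining (10) and (12) therefore gives the following guarantee.

**Corollary 1.** *In the setting of Theorem 2, let $\boldsymbol\lambda\succeq\mathbf 0$ and $\epsilon\ge0$ depend on the data in any way. With probability at least $1-\delta$, the following holds. If constraint generation passes its optimality test with a dual solution that has at most $k\le n$ nonzero entries, then every iterate $\boldsymbol\mu$, with reported value $\widehat{\mathrm R}$, satisfies*

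$$\mathcal R(\mathrm h_{\boldsymbol\mu})\le\widehat{\mathrm R}+C_0|\mathcal Y|\Big((\|\boldsymbol\lambda\|_\infty+\epsilon)\|\boldsymbol\mu\|_1+\Delta_k\Big).$$

Consider features bounded by one, such as random Fourier features, with $\boldsymbol\lambda=\mathbf s/\sqrt n$ and $\epsilon\le1/\sqrt n$. For fixed $|\mathcal Y|$ and $\delta$, the excess over $\widehat{\mathrm R}$ is at most of order

$$\frac{\|\boldsymbol\mu\|_1}{\sqrt n}+\sqrt{\frac kn}\,\log^{3/2}\frac{en}k,$$

regardless of the number of features and the dimension of the instances. Inequality (12) also gives a data-driven choice of the confidence vector. If the MRC is trained again with $\boldsymbol\lambda'\succeq C_0\rho_k\mathbf 1$, its worst-case error probability bounds its error up to $C_0|\mathcal Y|\Delta_k$, with no additional L1 term.

Theorem 2 also has a consequence that does not involve classification. Suppose $|\Psi_j|\le1$, and apply (11) with a single label, $\boldsymbol\mu=\pm\mathbf e_j/2$, and $\nu=-1/2$. With probability at least $1-\delta$, for all $k$,

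$$\Big\|\frac1n\sum_{i=1}^n\Psi(x_i)-\mathbb E_{\mathrm p^*}\Psi\Big\|_\infty\le C_0\rho_k+2C_0\Delta_k.$$

Thus, if all the sample averages can be reproduced by $o(n)$ weighted samples, they are also close to the true expectations.

## 4 Tightness results

This section shows that the terms and hypotheses of the bounds are needed. The examples use $\mathcal Y=\{-1,1\}$, $\mathcal X_0=\mathcal X$, and a fixed vector $\boldsymbol\lambda=\lambda\mathbf 1$. The features are $\Phi_f(x,y)=yf(x)$ for functions $f$ with $|f|\le1$.

In this setting, a row $(x,\{y\})$ has $b_i=0$, and a row $(x,\mathcal Y)$ has $\mathbf g_i=\mathbf 0$ and $b_i=-1/2$. The vector $\boldsymbol\mu=\mathbf e_f/2$ has $\varphi(\boldsymbol\mu)=-1/2$ and defines the rule $\mathrm h_{\boldsymbol\mu}(y|x)=(1+yf(x))/2$. Its penalty is $\lambda/2$, and its objective value is $(1-\tau_f+\lambda)/2$.

**Theorem 3.**

*(a) For every $n$ and all $\lambda,\eta\in(0,1)$, there is a problem in which every training set admits optimal solutions of (1) and (2) that form a certificate of size two and radius $\lambda\mathbf 1$, with $\mathrm R^*=\boldsymbol\lambda^{\mathsf T}|\boldsymbol\mu|=\lambda/2$ and*

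$$\mathcal R(\mathrm h_{\boldsymbol\mu})\ge(1-\eta)\big(\mathrm R^*+\boldsymbol\lambda^{\mathsf T}|\boldsymbol\mu|\big).$$

*The instance set has $\lceil n/\eta\rceil+2$ elements.*

*(b) For every integer $c_0\ge1$, there are constants $c_1,c_2>0$ with the following property. Let $k$, $M$, and $n$ be positive integers with $M\ge c_2k$ and $k\log(M/k)\le n$. There is a problem with $|\mathcal X|\le M$ in which, with probability at least $0.9$, some optimal solutions of (1) and (2) form a certificate of size at most $k+1$ and radius $\boldsymbol\lambda$, and*

$$\mathcal R(\mathrm h_{\boldsymbol\mu})\ge\mathrm R^*+c_0\boldsymbol\lambda^{\mathsf T}|\boldsymbol\mu|+c_1\sqrt{\frac{k\log(M/k)}n}.$$

*Proof.* (a) Let $M=\lceil n/\eta\rceil$ and $\mathcal X=\{x^0,x^1\}\cup\{1,\ldots,M\}$. Under $\mathrm p^*$, the instance is uniform on $\{1,\ldots,M\}$ and the label is $+1$. For each $E\subseteq\{1,\ldots,M\}$ with $|E|\le n$, include the function $f_E$ that equals $0$ at $x^0$, equals $1$ on $E\cup\{x^1\}$, and equals $1-2\lambda$ elsewhere.

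Every component of $\boldsymbol\tau$ lies in $[1-2\lambda,1]$. Hence the vector with weight $1-\lambda$ on $(x^1,\{+1\})$ and weight $\lambda$ on $(x^0,\mathcal Y)$ is dual feasible, with value $\lambda/2$.

Let $E$ be the set of training instances. Then $\boldsymbol\mu=\mathbf e_{f_E}/2$ also has value $\lambda/2$, so both solutions are optimal. Its error is $\lambda(1-|E|/M)\ge(1-\eta)\lambda$.

(b) Set

$$\eta=\frac1{16(1+c_0)},\quad B=\Big\lfloor\frac{\log(M/k)}{\log(4e/\eta)}\Big\rfloor,\quad D=kB,\quad s=\sqrt{D/n},\quad\lambda=2\eta s.$$

Choose $c_2$ so that $B\ge100$, and note that $D\le n$. Split the coordinates of $\mathbb R^D$ into $k$ blocks of size $B$. Let $\mathcal X$ consist of zero and the vectors $\mathbf v/\|\mathbf v\|_1$, where $\mathbf v$ is a nonzero integer vector supported in one block with $\|\mathbf v\|_1\le B/\eta$. Then

$$|\mathcal X|\le k\,2^B\binom{B/\eta+B}B\le k(4e/\eta)^B\le M.$$

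Under $\mathrm p^*$, the instance is uniform on the standard basis, and the label is an independent uniform sign. Every rule therefore has error $1/2$. The functions are $f_{\mathbf w}(x)=\mathbf w^{\mathsf T}x$ for $\mathbf w\in\{-1,1\}^D$. With $\boldsymbol\xi=\frac1n\sum_iy_ix_i$, the component of $\boldsymbol\tau$ for $f_{\mathbf w}$ is $\mathbf w^{\mathsf T}\boldsymbol\xi$.

Each variable $n\xi_j$ has second moment $V=n/D\ge1$ and fourth moment at most $V+3V^2\le4V^2$. By Hölder's inequality, $\sqrt V/2\le\mathbb E|n\xi_j|\le\sqrt V$, so $s/2\le\mathbb E\|\boldsymbol\xi\|_1\le s$. Changing one sample changes $\|\boldsymbol\xi\|_1$ by at most $2/n$. McDiarmid's inequality gives

$$s/4\le\|\boldsymbol\xi\|_1\le5s/4\tag{17}$$

with probability at least $1-2e^{-D/32}\ge0.9$. Assume (17). Then $\theta=1-\lambda/\|\boldsymbol\xi\|_1$ lies in $[0,1-\eta]$.

For each nonzero block $\boldsymbol\xi^l$, round the entries of $B\boldsymbol\xi^l/(\eta\|\boldsymbol\xi^l\|_1)$ toward zero. The resulting vector has 1-norm at least $(1-\eta)B/\eta$. Its normalization $x^l$ belongs to $\mathcal X$, has no sign opposite to that of $\boldsymbol\xi^l$, and satisfies

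$$(1-\eta)\|\boldsymbol\xi^l\|_1\,|x^l|\preceq|\boldsymbol\xi^l|.$$

Give weight $\theta\|\boldsymbol\xi^l\|_1$ to the row $(x^l,\{+1\})$. These weights sum to at most one, and we give the remaining weight to $(\mathbf 0,\mathcal Y)$. The preceding inequality implies

$$\Big\|\boldsymbol\xi-\sum_l\theta\|\boldsymbol\xi^l\|_1x^l\Big\|_1=(1-\theta)\|\boldsymbol\xi\|_1=\lambda.$$

These weights are thus dual feasible, with value $(1-\|\boldsymbol\xi\|_1+\lambda)/2$. If $\mathbf w^{\mathsf T}\boldsymbol\xi=\|\boldsymbol\xi\|_1$, then $\boldsymbol\mu=\mathbf e_{f_{\mathbf w}}/2$ has the same value, so both solutions are optimal. Finally,

$$\mathcal R(\mathrm h_{\boldsymbol\mu})-\mathrm R^*-c_0\boldsymbol\lambda^{\mathsf T}|\boldsymbol\mu|=\frac{\|\boldsymbol\xi\|_1-(1+c_0)\lambda}2\ge\frac s{16},$$

and $s^2\ge k\log(M/k)/(2n\log(4e/\eta))$. ∎

**The terms of Theorem 1:** In part (a), $K_2/n\to0$ for fixed $\eta$ and $\delta$. Hence the coefficient one of the L1 term in (7) cannot be reduced. In particular, $\mathrm R^*$ alone is not an asymptotic upper bound, even for certificates of size two. Part (b) shows that the last term of (7) has the correct order, even if the L1 term is multiplied by any constant.

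**The rate in Theorem 2:** Use the distribution of part (b) with $D=k$, where $100\le k\le n$, and the one-hot mapping with $\Psi(x)=x$. There are only $k$ possible instances, so $\rho_k=0$. The coefficients $\boldsymbol\mu_y=y\mathbf w/2$ give $1-\boldsymbol\tau^{\mathsf T}\boldsymbol\mu+\varphi(\boldsymbol\mu)=(1-\|\boldsymbol\xi\|_1)/2$. By (17), the last term of (12) must be at least $\frac18\sqrt{k/n}$ when $\delta<0.9$. For fixed $\delta$, the rate $\Delta_k$ is thus optimal up to a factor of order $\log^{3/2}(en/k)$.

**Sparse coefficients are not enough:** Let the instances be uniform on a large finite set, let the labels be independent uniform signs, and use all functions $f:\mathcal X\to\{-1,1\}$. If the training instances are distinct, some $f$ matches all their labels. For $\lambda\in(0,1)$, the vector $\mathbf e_f/2$ has value $\lambda/2$. It is optimal, because weights $(1-\lambda)/n$ on the rows $(x_i,\{y_i\})$ and weight $\lambda$ on $(x_1,\mathcal Y)$ are dual feasible with the same value. This classifier uses one feature and has error $1/2$. The hypothesis must therefore concern the dual solution.

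**Comparison with the Lasso:** On the same data, minimize half the mean squared error plus $\lambda$ times the 1-norm, with working set $\{f\}$. The coefficient is $1-\lambda$, and the residuals are $\lambda y_i$. Their average product with any feature is at most $\lambda$ in absolute value, so the optimality test is passed with one feature. The objective value is at most $\lambda$, while the expected loss is at least $1/2$. Thus a small final working set does not give a bound of this kind for every L1-regularized method.

## 5 Conclusion

We showed that a sparse dual solution of the MRC linear program yields an error bound that does not depend on the number of candidate features. For finite instance sets and a fixed radius, the bound adds one copy of the L1 penalty and a term determined by the rows in the certificate, and both additions are optimal. For the LP over the training instances with one-hot mappings, a similar bound holds for arbitrary features and for all iterates of constraint generation.

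The bounds require a dual support that is small relative to the sample size. They are not informative for the runs in Table 3 of Bondugula et al. [2023], where the number of selected features is roughly 47% to 89% of the number of samples. Corollary 1 uses $\|\boldsymbol\lambda\|_\infty\|\boldsymbol\mu\|_1$, which can be much larger than the penalty when the entries of $\boldsymbol\lambda$ differ widely. We have not computed the constant in Theorem 2, and its optimal logarithmic factor remains open.

## References

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

K. Bondugula, S. Mazuelas, and A. Pérez. Efficient learning of minimax risk classifiers in high dimensions. *UAI*, 2023. arXiv:2306.06649.

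K. Bondugula, S. Mazuelas, and A. Pérez. Efficient large-scale learning of minimax risk classifiers. arXiv:2511.17626, 2025.

M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167, 2018.

M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

A. Dedieu, R. Mazumder, and H. Wang. Solving L1-regularized SVMs and related linear programs: Revisiting the effectiveness of column and constraint generation. *Journal of Machine Learning Research*, 23, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis*, 116, 1993.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

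J. Lehec. On the Yao–Yao partition theorem. *Archiv der Mathematik*, 92, 2009.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

S. Mazuelas, M. Romero, and P. Grünwald. Minimax risk classifiers with 0-1 loss. *Journal of Machine Learning Research*, 24, 2023.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

A. C. Yao and F. F. Yao. A general approach to d-dimensional geometric queries. *STOC*, 1985.

H. Zou, T. Hastie, and R. Tibshirani. On the "degrees of freedom" of the lasso. *Annals of Statistics*, 35, 2007.
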